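\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\rin}{\rho^{\rm in}}
\newcommand{\rout}{\rho^{\rm out}}
\newcommand{\hr}{\hat\rho}
\newcommand{\AVaR}{\mathrm{AVaR}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\dtv}{\mathsf{d}_{TV}}

\title{Sharp Convergence Conditions and Error Bounds for Bayesian Composite Risk Stochastic Optimal Control and Markov Decision Processes}
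\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Following Ma et al.~\cite{MCX}, we study infinite-horizon stochastic optimal control (SOC) and Markov decision process (MDP) models in which an inner risk measure evaluates the noise, an outer risk measure evaluates the unknown parameter, and the posterior belief is part of the state. We determine when, and how fast, the optimal value approaches that of the true model as the belief concentrates. Convergence holds in all models with bounded costs if and only if the inner risk measure has the Lebesgue property and the outer one has it at zero. For risk measures with coherent majorants on some $L^q$, we prove an error bound that is valid at every belief, for parametric and nonparametric families. Its leading term is the bound for a model whose belief is never updated. Its remainder contains a power $\lambda$ of the mass that the belief places away from the truth. For totally bounded families, a Cram\'er--Lundberg type condition gives the critical value of $\lambda$, and we prove a matching lower bound for coherent risk measures under a nondegeneracy condition. Under standard conditions for posterior consistency, this part of the remainder is exponentially small along the data. We thereby obtain almost sure rates with an unimprovable leading constant. These do not require the rate hypothesis of \cite{MCX}, which fails even in the Poisson--Gamma model.
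\end{abstract}

\section{Introduction}

Stochastic optimal control (SOC) and Markov decision process (MDP) models usually involve two kinds of uncertainty. The noise that drives the system is aleatoric, and the lack of knowledge about its distribution is epistemic. Nested risk measures give a time-consistent treatment of the first kind \cite{Rus}. The second can be treated by applying a risk measure under a Bayesian posterior, as in \cite{WZZ} for static problems and \cite{LRZ} for MDPs. The Bayesian composite risk (BCR) model of Ma, Chen and Xu \cite{MCX} does both. A basic requirement for such a model is that its optimal value $V^*(s,\mu)$ approaches the true optimal value as the belief $\mu$ concentrates at the true parameter $\theta^c$.

Much is known when the belief is \emph{frozen}, that is, when the same posterior is used at all stages of the Bellman recursion. Consistency, rates and limit laws have been obtained in the risk-neutral case \cite{SZLW,MSZ} and with a risk-averse outer measure \cite{WZ23,WZ25,SWZ}. For finite MDPs with coherent inner and outer measures, Han et al.~\cite[Theorem 2]{HHL} bound the error by a multiple of the outer risk of the total variation distance to the true model. A frozen belief allows a one-step error to be summed by a contraction argument.

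Less is known when the belief is updated inside the recursion. Lin and Zhou \cite{LZ} state a qualitative result for an inner expectation. The strongest statements we know of are Theorems 2 and 3 of \cite{MCX}. Both assume that the inner risk of the cost-to-go is H\"older continuous of order $k$ at $\theta^c$. Theorem 2 asserts convergence. Theorem 3 bounds the error, for four outer risk measures, in terms of $\Delta_t^{k/2}$, where $\Delta_t=v_t+(m_t-\theta^c)^2$ and $m_t,v_t$ are the mean and variance of the posterior $\mu_t$. It assumes in addition that
\begin{equation}\label{eq:rate}
\lim_{t\to\infty}t^{M_1}\max\{(m_t-\theta^c)^2,v_t\}=M_2\quad\text{for some }M_1,M_2>0 .
\end{equation}

Two difficulties remain. First, the law of the iterated logarithm makes \eqref{eq:rate} fail almost surely in standard models, including the one used to motivate it (Example~\ref{ex:poisson}). Second, the proofs in \cite{MCX} iterate a one-step estimate along $\mu_{t+1},\mu_{t+2},\dots$ as if these were the realized posteriors. Inside the Bellman equation they are functions of hypothetical observations, and the inner risk measure can give great weight to observations that move the belief away from $\theta^c$. A related amplification of risk by learning is known in asset pricing \cite{CJL}. Here it can change the order of the error. In Example~\ref{ex:flip} we have $k=1$ and $\Delta_t\to0$ exponentially, yet the error is eventually at least a constant times $\Delta_t^{1/3}$.

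We address both difficulties and make three contributions.
\begin{itemize}
\item \textbf{Qualitative convergence}. We characterize the pairs of law invariant monetary risk measures for which convergence always holds (Theorem~\ref{thm:qual}). In particular, the H\"older assumption can be removed from \cite[Theorem 2]{MCX}, whereas a condition on the outer risk measure is indispensable.

\item \textbf{Error bounds and the exact exponent}. Let $\psi(\theta)$ bound the one-step error caused by using $\theta$ in place of $\theta^c$, and let $\tau(\theta)$ be the total variation distance between the two noise distributions. For coherent risk measures on $L^q$, every belief $\mu$ and all small $r$, we prove
\[
\sup_s|V^*(s,\mu)-V^*(s,\delta_{\theta^c})|\le\frac{\rho_\mu(\psi)}{1-\gamma}+Cr^{1/q}\|\psi\|_{L^q(\mu)}+C\mu(\tau>r)^\lambda
\]
(Theorem~\ref{thm:main}). For a totally bounded family, $\lambda<1/q$ can be used if
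\[
\gamma\,\sup_\theta\rho_{P_{\theta^c}}\big[(p_\theta/p_{\theta^c})^\lambda\big]<1 .
\]
Under a nondegeneracy condition, it cannot be used if this quantity exceeds one (Theorem~\ref{thm:sharp}). We also bound the difference between the adaptive and the frozen values, which is of second order when $q=1$.

\item \textbf{Almost sure rates}. We derive bounds of order $\Delta_t^{k/2}$, up to an exponentially small term, for a whole class of outer risk measures. Condition \eqref{eq:rate} is replaced by standard conditions on the prior and the family (Theorem~\ref{thm:as}).
\end{itemize}

Several of our tools are classical. Fractional powers of posterior masses appear in Walker's approach to consistency \cite{Wal}. The change of measure in the lower bound comes from ruin theory \cite{AA}, and Lemma~\ref{lem:schwartz} is a form of Schwartz's theorem \cite{Sch}.

Sections 2 and 3 set up the notation and the model. Section 4 treats qualitative convergence and Section 5 quantitative convergence. Section 6 contains examples, and Section 7 lists what remains open.

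\section{Preliminaries}

This section collects the facts about risk measures and Bayes' formula that we use.

\subsection{Risk measures and the Lebesgue property}

Let $(\Omega,\mathcal F,\PP)$ be an atomless standard probability space. By a \emph{risk measure} we mean a law invariant, monotone map $\rho:L^\infty\to\R$ with $\rho(0)=0$ and $\rho(X+c)=\rho(X)+c$ for constants $c$. Thus $|\rho(X)-\rho(Y)|\le\|X-Y\|_\infty$. It is \emph{coherent} if it is also subadditive and positively homogeneous. With $F_X^\leftarrow$ the left quantile function, we put $\VaR^\alpha(X)=F_X^\leftarrow(1-\alpha)$ and $\AVaR^\alpha(X)=\alpha^{-1}\int_{1-\alpha}^1F_X^\leftarrow(u)\,du$.

A real-valued coherent risk measure on $L^q$, $1\le q<\infty$, satisfies $\rho(|X|)\le K\|X\|_q$ for some $K$. It is also a supremum of expectations under absolutely continuous probability measures, and this does not require an atomless space \cite[Section 6.3]{SDR}. Jensen's inequality then gives
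\begin{equation}\label{eq:jensen}
\rho(X^b)\le\rho(X)^b,\qquad 0\le X\in L^q,\ b\in(0,1).
\end{equation}
Law invariance implies, for every $\sigma$-field $\mathcal G\subset\mathcal F$ \cite[Section 4.5]{FS},
\begin{equation}\label{eq:dil}
\rho(X)\ge\rho(\E[X|\mathcal G])\ge\E[X].
\end{equation}

A risk measure has the \emph{Lebesgue property at $X$} if $\rho(X_n)\to\rho(X)$ whenever the $X_n$ are uniformly bounded and converge to $X$ in probability. It has the \emph{Lebesgue property} if this holds at every $X\in L^\infty$; see \cite{JST}. Define
\[
\varpi_{\rho,b}(x):=\sup\{|\rho(X)-\rho(Y)|:\ |X|,|Y|\le b,\ \PP(X\ne Y)\le x\}.
\]

\begin{lemma}\label{lem:leb}
A risk measure $\rho$ has the Lebesgue property if and only if $\varpi_{\rho,b}(0+)=0$ for all $b$.
\end{lemma}

\begin{proof}
Suppose $\rho$ has the Lebesgue property, $|X_n|,|Y_n|\le b$ and $\PP(X_n\ne Y_n)\to0$. Any subsequence has a further subsequence along which the laws of $X_n$ and $Y_n$ have a common weak limit. Their quantile functions then converge almost everywhere to the same function. Evaluating them at a uniform random variable gives $\rho(X_n)-\rho(Y_n)\to0$.

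Conversely, let $X_n\to X$ in probability with $|X_n|\le b$. Replacing $X_n$ by $X$ on $\{|X_n-X|>\epsilon\}$ shows that $|\rho(X_n)-\rho(X)|\le\varpi_{\rho,b}(\PP(|X_n-X|>\epsilon))+\epsilon$.
\end{proof}

\subsection{Beliefs and Bayesian updates}

Let $\Xi$ and $\Theta$ be Borel subsets of Polish spaces. The noise distribution $P_\theta$ has a jointly Borel density $p_\theta(\xi)$ with respect to a $\sigma$-finite measure, written $d\xi$. Put $P^c=P_{\theta^c}$, $p^c=p_{\theta^c}$ and
\[
\tau(\theta):=\dtv(P_\theta,P^c)=\frac12\int|p_\theta-p^c|\,d\xi\in[0,1].
\]
A \emph{belief} is a probability measure $\mu\in\mathscr P(\Theta)$. We write $\mu(f)=\int f\,d\mu$ and $\|f\|_{q,\mu}=\mu(|f|^q)^{1/q}$. The predictive distribution $P_\mu$ has density $p_\mu=\int p_\theta\,\mu(d\theta)$, so that $\dtv(P_\mu,P^c)\le\mu(\tau)$. The updated belief is $\mu^\xi(d\theta)=p_\theta(\xi)\mu(d\theta)/p_\mu(\xi)$ if $0<p_\mu(\xi)<\infty$, and $\mu^\xi=\mu$ otherwise. The likelihood ratios $\ell_\theta=p_\theta/p^c$ and $\ell_\mu=p_\mu/p^c$ are defined $P^c$-almost surely and have $P^c$-mean at most one.

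Two distributions admit a \emph{maximal coupling}, in which the coordinates differ with probability equal to the total variation distance. If $(\theta,\theta')$ is such a coupling of $\mu$ and $\mu'$, the laws of $\theta$ and $\theta'$ restricted to $\{\theta\ne\theta'\}$ are $(\mu-\mu')^+$ and $(\mu'-\mu)^+$. By Minkowski's inequality,
\begin{equation}\label{eq:coup}
\|f(\theta')-f(\theta)\|_q\le2\Big(\int|f|^q\,d|\mu'-\mu|\Big)^{1/q}.
\end{equation}

\begin{lemma}\label{lem:bayes}
For every belief $\mu$ and bounded Borel $f\ge0$,
\[
\E_{P_\mu}[\mu^\xi(f)]=\mu(f),\qquad
\E_{P_\mu}\Big[\int f\,d|\mu^\xi-\mu|\Big]\le2\mu(f\tau)+2\mu(f)\mu(\tau).
\]
\end{lemma}

\begin{proof}
The identity follows from Fubini's theorem. The second expectation is at most $\int f(\theta)\int|p_\theta-p_\mu|\,d\xi\,\mu(d\theta)$, and the inner integral is at most $2\tau(\theta)+2\mu(\tau)$.
\end{proof}

\section{The infinite-horizon BCR-SOC/MDP model}

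Fix an inner risk measure $\rin$, an outer risk measure $\rout$ and a discount factor $\gamma\in(0,1)$. We write $\rho_P(Z)$ for $\rin(Z(\xi))$ with $\xi\sim P$, and $\rho_\mu(Y)$ for $\rout(Y(\theta))$ with $\theta\sim\mu$. A \emph{control problem} consists of Borel state and action spaces $\mathcal S,\mathcal A$, a cost $\cC(s,a,\xi)$ and a transition map $g(s,a,\xi)$. A \emph{model} is a control problem together with a family $\{P_\theta\}$ and a true parameter $\theta^c$.

As in \cite[Section 5.1]{MCX}, the optimal value function is given by the Bellman equation
\begin{equation}\label{eq:bell}
V^*(s,\mu)=\inf_{a\in\mathcal A}\rho_\mu\circ\rho_{P_\theta}\big[\cC(s,a,\xi)+\gamma V^*(g(s,a,\xi),\mu^\xi)\big].
\end{equation}
Its counterpart with a frozen belief is
\begin{equation}\label{eq:frozen}
V^\circ(s,\mu)=\inf_{a\in\mathcal A}\rho_\mu\circ\rho_{P_\theta}\big[\cC(s,a,\xi)+\gamma V^\circ(g(s,a,\xi),\mu)\big].
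\end{equation}
The next assumption is in force throughout.

\begin{assumption}\label{ass:basic}
(a) The maps $\cC$ and $g$ are Borel, and $|\cC|\le\bar\cC$ for some $\bar\cC>0$. (b) The risk measures are Borel functions of the law. (c) Equations \eqref{eq:bell} and \eqref{eq:frozen} have bounded Borel solutions.
\end{assumption}

Part (c) only concerns measurability of the infimum. Both right-hand sides are $\gamma$-contractions in the supremum norm, so (c) is automatic when $\mathcal A$ is countable. The solutions are unique and bounded by $M:=\bar\cC/(1-\gamma)$.

Let $Z^\mu_{s,a}(\xi)$ be the expression in brackets in \eqref{eq:bell}, so $|Z^\mu_{s,a}|\le M$. Let $Q^*(s,a,\mu)=\rho_\mu\circ\rho_{P_\theta}(Z^\mu_{s,a})$. For $\mu=\delta_{\theta^c}$ we write $V^c$, $Z^c_{s,a}$ and $Q^c$; these describe the true problem. We study the error
\[
\cE(\mu):=\sup_{s,a}|Q^*(s,a,\mu)-Q^c(s,a)|\le2M .
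\]
It controls both values and policies. Indeed, $\sup_s|V^*(s,\mu)-V^c(s)|\le\cE(\mu)$, and any action $a$ that is optimal at $(s,\mu)$ satisfies
\[
Q^c(s,a)-V^c(s)\le2\cE(\mu).
\]
Hence, if $\cE(\mu_t)\to0$, $\mathcal A$ is compact and $Q^c(s,\cdot)$ is lower semicontinuous, then optimal actions at $(s,\mu_t)$ approach the set of true optimal actions.

\section{Qualitative convergence}

We begin by identifying the risk measures for which learning always recovers the true value.

\begin{theorem}\label{thm:qual}
For given $\rin$, $\rout$ and $\gamma$, the following statements are equivalent.
\begin{itemize}
\item[(i)] $\rin$ has the Lebesgue property, and $\rout$ has the Lebesgue property at $0$.
\item[(ii)] For every $\bar\cC$ there is a function $\omega$ with $\omega(0+)=0$ such that, in every model with costs bounded by $\bar\cC$, $\mu(\tau)\le x$ implies $\cE(\mu)\le\omega(x)$.
\item[(iii)] In every model, $\sup_s|V^*(s,\mu_t)-V^c(s)|\to0$ for every sequence of beliefs with $\mu_t(\tau)\to0$.
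\end{itemize}
\end{theorem}

We compare this with \cite[Theorem 2]{MCX} before proving it. There the densities are continuous in $\theta$ and $\Delta_t\to0$, which gives $\mu_t(\tau)\to0$ by Scheff\'e's lemma. The inner risk measure is continuous on an $L^\upsilon$ space and so has the Lebesgue property. The H\"older condition \cite[Assumption 5]{MCX} is therefore not needed.

A condition on $\rout$, which is not stated there, is needed. Take one state, one action, cost $\xi\sim\mathrm{Bernoulli}(\theta)$, $\theta^c\in(0,1)$, $\rin=\E$ and $\rout=\operatorname{ess\,sup}$. Then $V^*(\mu)=1/(1-\gamma)$ at every Beta belief, while $V^c=\theta^c/(1-\gamma)$.

\begin{proof}
(i)$\Rightarrow$(ii). Let $\omega(x)\le2M$ be the supremum of $\cE(\mu)$ over all models with costs bounded by $\bar\cC$ and all beliefs with $\mu(\tau)\le x$. It is nondecreasing. Put $\varpi=\varpi_{\rin,M}$ and
\[
\varpi_0(x)=\sup\{|\rout(Y)|:|Y|\le2M,\ \PP(Y\ne0)\le x\}.
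\]
By (i) and Lemma~\ref{lem:leb}, $\varpi(0+)=\varpi_0(0+)=0$.

Fix a model, a pair $(s,a)$ and a belief with $\mu(\tau)\le x$. The set $B=\{\xi:\mu^\xi(\tau)>\sqrt x\}$ has $P_\mu(B)\le\sqrt x$ by Lemma~\ref{lem:bayes} and Markov's inequality. Let $\tilde Z$ equal $Z^c_{s,a}$ on $B$ and $Z^\mu_{s,a}$ elsewhere. Then $|\tilde Z-Z^c_{s,a}|\le\gamma\omega(\sqrt x)$. Under a maximal coupling $(\xi,\xi')$ of $P_\theta$ and $P^c$, we have $Z^\mu_{s,a}(\xi)\ne\tilde Z(\xi')$ with probability at most $\chi(\theta):=P_\theta(B)+\tau(\theta)$. Therefore $Y(\theta):=\rho_{P_\theta}(Z^\mu_{s,a})-Q^c(s,a)$ satisfies
\[
|Y(\theta)|\le\varpi(\chi(\theta))+\gamma\omega(\sqrt x).
\]
Since $\mu(\chi)\le2\sqrt x$ for $x\le1$, the set $A=\{\chi>x^{1/4}\}$ has $\mu(A)\le2x^{1/4}$. Consequently,
\[
|Q^*(s,a,\mu)-Q^c(s,a)|=|\rho_\mu(Y)|\le|\rho_\mu(Y\one_A)|+\sup_{\Theta\setminus A}|Y|
\le\varpi_0(2x^{1/4})+\varpi(x^{1/4})+\gamma\omega(\sqrt x).
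\]
Taking suprema and letting $x\downarrow0$ gives $\omega(0+)\le\gamma\omega(0+)$, so $\omega(0+)=0$.

(ii)$\Rightarrow$(iii) is immediate.

(iii)$\Rightarrow$(i). Let $P_\theta$ be uniform on $[\theta,\theta+1]$ for $\theta\in\R$, and let $\theta^c=0$. Then $\tau(\theta)\le|\theta|$. We use problems with one action in which each state $n\ge1$ leads to an absorbing state with zero cost.

Suppose $\rin$ lacks the Lebesgue property. By Lemma~\ref{lem:leb} there are uniformly bounded $X_n,Y_n$ with $\theta_n:=\PP(X_n\ne Y_n)\to0$ and $|\rin(X_n)-\rin(Y_n)|\ge\epsilon>0$. Realize each pair as Borel functions on $[0,1]$, with Lebesgue measure, that agree on $[\theta_n,1]$. Let the cost in state $n$ be $X_n(\xi)$ on $[0,1]$, $Y_n(\xi-1)$ on $(1,2]$, and zero elsewhere. Then $V^c(n)=\rin(X_n)$ and $V^*(n,\delta_{\theta_n})=\rin(Y_n)$, contradicting (iii).

Next let $|Y_n|\le b$ and $Y_n\to0$ in probability. Let $\mu_n$ be the law of $Y_n$, so $\mu_n(\tau)\to0$. Let the cost in state $1$ be $\xi$ truncated to $[-b,b+1]$. For $|\theta|\le b$, its inner risk under $P_\theta$ is $V^c(1)+\theta$. Thus $\rout(Y_n)=V^*(1,\mu_n)-V^c(1)$, which tends to zero by (iii).
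\end{proof}

\section{Quantitative convergence}

Rates require a quantitative form of the Lebesgue property. For coherent risk measures, Theorem~\ref{thm:sharp}(ii) will show that the following one cannot be avoided.

\begin{assumption}\label{ass:dom}
There are $q\in[1,\infty)$, $K\ge1$ and law invariant coherent risk measures $\hr^{\rm in},\hr^{\rm out}$ on $L^q$, each satisfying $\hr(|X|)\le K\|X\|_q$, such that
\[
|\rin(X)-\rin(Y)|\le\hr^{\rm in}(|X-Y|),\qquad|\rout(X)|\le\hr^{\rm out}(|X|)
\]
whenever $|X|,|Y|\le2M$.
\end{assumption}

We use $\hr_P$ and $\hr_\mu$ in the same way as $\rho_P$ and $\rho_\mu$. For the comparison with the frozen model we also require
\begin{equation}\label{eq:outlip}
|\rout(X)-\rout(Y)|\le\hr^{\rm out}(|X-Y|),\qquad|X|,|Y|\le2M .
\end{equation}

\begin{example}\label{ex:dom}
These conditions hold in the following cases.
\begin{itemize}
\item[(a)] A coherent risk measure that is finite on $L^q$ is its own majorant. This includes the expectation, AVaR, and robust spectral risk measures whose spectra are bounded in $L^{q'}$, where $1/q+1/q'=1$.
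\item[(b)] Suppose $|\rho(X)-\rho(Y)|\le L\,\E|X-Y|$ for $|X|,|Y|\le2M$, with $L\ge1$. The entropic risk measure is an example. For $c\ge0$, the inequality $X\le c+\max\{Y,X-c\}$ gives $\rho(X)-\rho(Y)\le c+L\,\E(|X-Y|-c)^+$. Minimizing over $c$ shows that $\AVaR^{1/L}$ is a majorant.
\item[(c)] For $\rout=\VaR^\alpha$ with $\alpha\in(0,1)$, we have $-\AVaR^{1-\alpha}(-X)\le\VaR^\alpha(X)\le\AVaR^\alpha(X)$. So $\hr^{\rm out}=\AVaR^{\min\{\alpha,1-\alpha\}}$ serves in Assumption~\ref{ass:dom}, though not in \eqref{eq:outlip}.
\end{itemize}
\end{example}

\subsection{Error bounds at an arbitrary belief}

The next definition compares the discount factor with the rate at which the inner risk measure can increase the odds of a wrong parameter.

\begin{definition}
An exponent $\lambda\in(0,1/q)$ is \emph{admissible} if there is a finite Borel partition $\Theta_1,\dots,\Theta_J$ of $\Theta$ such that
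\[
\bar\Lambda:=\max_{j}\sup_{\nu\in\mathscr P(\Theta_j)}\hr_{P^c}(\ell_\nu^\lambda)<1/\gamma .
\]
The \emph{critical exponent} is
\begin{equation}\label{eq:crit}
\lambda^*:=\sup\{\lambda\in(0,1/q):\gamma\Lambda(\lambda)<1\},\qquad\text{where }\Lambda(\lambda):=\sup_{\theta\in\Theta}\hr_{P^c}(\ell_\theta^\lambda).
\end{equation}
\end{definition}

\begin{proposition}\label{prop:adm}
Let Assumption~\ref{ass:dom} hold.
\begin{itemize}
\item[(i)] For any family, every $\lambda\in(0,1/q)$ with $\gamma K^{q\lambda}<1$ is admissible. If $\hr^{\rm in}=\AVaR^\beta$, so is every $\lambda\in(0,1/q)$ with $\gamma<\beta^\lambda$. In particular, $\lambda^*>0$.
\item[(ii)] $\gamma\Lambda(\lambda)<1$ for $0<\lambda<\lambda^*$, and $\gamma\Lambda(\lambda)>1$ for $\lambda^*<\lambda<1/q$.
\item[(iii)] If $\{P_\theta\}$ is totally bounded in total variation, then every $\lambda\in(0,\lambda^*)$ is admissible.
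\end{itemize}
\end{proposition}

\begin{proof}
Part (i). Take $J=1$. By \eqref{eq:jensen}, $\hr_{P^c}(\ell_\nu^\lambda)\le\hr_{P^c}(\ell_\nu^{1/q})^{q\lambda}\le K^{q\lambda}$. Likewise $\AVaR^\beta_{P^c}(\ell_\nu^\lambda)\le\AVaR^\beta_{P^c}(\ell_\nu)^\lambda\le\beta^{-\lambda}$.

Part (ii). By \eqref{eq:jensen}, $\Lambda(b\lambda)\le\Lambda(\lambda)^b$ for $b\in(0,1)$. Hence $\gamma\Lambda(\lambda)\le1$ implies $\gamma\Lambda(\lambda')<1$ for all $\lambda'\in(0,\lambda)$. Both claims follow.

Part (iii). Partition $\Theta$ into finitely many Borel cells of total variation diameter at most $\epsilon$. If $\theta\in\Theta_j$ and $\nu\in\mathscr P(\Theta_j)$, then $\E_{P^c}|\ell_\nu-\ell_\theta|\le2\epsilon$. Since $\ell_\nu^\lambda\le\ell_\theta^\lambda+|\ell_\nu-\ell_\theta|^\lambda$ and $q\lambda<1$, we get $\bar\Lambda\le\Lambda(\lambda)+K(2\epsilon)^\lambda$. This is less than $1/\gamma$ for small $\epsilon$.
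\end{proof}

Part (iii) applies when $\Theta$ is compact and the densities are continuous in $\theta$.

From now on, $\psi:\Theta\to[0,2M]$ is any Borel function with $\psi(\theta^c)=0$ and
\begin{equation}\label{eq:psi}
|\rho_{P_\theta}(Z^c_{s,a})-\rho_{P^c}(Z^c_{s,a})|\le\psi(\theta)\quad\text{for all }s,a,\theta.
\end{equation}
Unlike \cite[Assumption 5]{MCX}, this involves only the true problem. By maximal coupling,
\begin{equation}\label{eq:tvmod}
|\rho_{P_\theta}(Z)-\rho_{P^c}(Z)|\le2MK\tau(\theta)^{1/q}\quad\text{whenever }|Z|\le M,
\end{equation}
so $\psi=2M\min\{1,K\tau^{1/q}\}$ is always a valid choice. We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:dom} hold and let $\lambda$ be admissible. There are $r_0>0$ and $C<\infty$, which depend on the control problem only through $\bar\cC$, with the following properties.
\begin{itemize}
\item[(i)] For every belief $\mu$ and every $r\in(0,r_0]$,
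\begin{equation}\label{eq:main}
\cE(\mu)\le\frac{\hr_\mu(\psi)}{1-\gamma}+\frac{16K^3r^{1/q}}{(1-\gamma)^2}\|\psi\|_{q,\mu}+C\mu(\tau>r)^\lambda .
\end{equation}
\item[(ii)] If \eqref{eq:outlip} holds, then for every belief $\mu$,
\begin{equation}\label{eq:second}
\sup_s|V^*(s,\mu)-V^\circ(s,\mu)|\le C\mu(\tau^2)^{1/q}+C\mu(\tau>r_0)^\lambda .
\end{equation}
\end{itemize}
\end{theorem}

The first term in \eqref{eq:main} is what the contraction argument gives for a frozen belief, as in \cite{HHL}. The other two account for future updates. Updates among distributions near $P^c$ contribute a term with an arbitrarily small coefficient, whereas mass on distant distributions is amplified to the power $\lambda$. Taking $r=r_0$ and using \eqref{eq:tvmod} and Markov's inequality gives the H\"older bound
\begin{equation}\label{eq:holder}
\cE(\mu)\le C'\mu(\tau)^\lambda .
\end{equation}

The proof constructs a supersolution on the space of beliefs. For bounded Borel $U:\mathscr P(\Theta)\to\R$, define
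\[
\cR U(\mu):=\hr_\mu\circ\hr_{P_\theta}\big[U(\mu^\xi)\big].
\]
This operator is monotone, subadditive and positively homogeneous, and $\cR(U+c)=\cR U+c$. Applying the $L^q$ bound twice gives, for bounded Borel $Y\ge0$ on $\Xi$,
\begin{equation}\label{eq:comp}
\hr_\mu\circ\hr_{P_\theta}(Y)\le K^2\big(\E_{P_\mu}[Y^q]\big)^{1/q}.
\end{equation}
We first estimate the effect of $\cR$ on the local terms and on the tail term.

\begin{lemma}\label{lem:local}
Let $\phi:\Theta\to[0,1]$ be Borel, and let $e$ be either of the functions $\mu\mapsto\hr_\mu(\phi)$ and $\mu\mapsto\|\phi\|_{q,\mu}$. For all $\mu$ and $r>0$,
\[
\cR e(\mu)\le e(\mu)+8K^3\big(r^{1/q}\|\phi\|_{q,\mu}+\mu(\tau>r)^{1/q}\big).
\]
\end{lemma}

\begin{proof}
In both cases \eqref{eq:coup} gives $e(\mu^\xi)\le e(\mu)+2K(\int\phi^q\,d|\mu^\xi-\mu|)^{1/q}$. By \eqref{eq:comp} and Lemma~\ref{lem:bayes},
\[
\cR e(\mu)\le e(\mu)+2K^3\big(2\mu(\phi^q\tau)+2\mu(\phi^q)\mu(\tau)\big)^{1/q}.
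\]
Since $\tau\le r+\one_{\{\tau>r\}}$, each of $\mu(\phi^q\tau)$ and $\mu(\phi^q)\mu(\tau)$ is at most $r\mu(\phi^q)+\mu(\tau>r)$. Subadditivity of $x\mapsto x^{1/q}$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $\lambda$ be admissible, with partition $\Theta_1,\dots,\Theta_J$. There are $x_0>0$ and $\kappa\in(0,1/\gamma)$ such that, for every Borel set $A$ contained in one cell, the function $w_A(\mu)=\mu(A)^\lambda$ satisfies
\[
\cR w_A(\mu)\le\kappa\,w_A(\mu)\quad\text{whenever }\mu(\tau)\le x_0 .
\]
\end{lemma}

\begin{proof}
If $\mu(A)=0$, both sides vanish. Otherwise put $\nu=\mu(\cdot\,|A)$ and $Y(\xi)=(\mu^\xi(A)/\mu(A))^\lambda$. Then $Y$ is bounded, and $Y=(p_\nu/p_\mu)^\lambda$ wherever $0<p_\mu<\infty$. We must bound $\hr_\mu\circ\hr_{P_\theta}(Y)$.

Lemma~\ref{lem:bayes} gives $\E_{P_\mu}[Y^{1/\lambda}]=1$, so $\E_{P_\mu}[Y^q\one_{\{Y>T\}}]\le T^{q-1/\lambda}$ for $T>0$. Maximal coupling gives $\hr_{P_\theta}(Y\wedge T)\le\hr_{P^c}(Y\wedge T)+KT\tau(\theta)^{1/q}$. Together with \eqref{eq:comp}, these estimates yield
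\begin{equation}\label{eq:t1}
\hr_\mu\circ\hr_{P_\theta}(Y)\le\hr_{P^c}(Y\wedge T)+K^2T\mu(\tau)^{1/q}+K^2T^{1-1/(q\lambda)} .
\end{equation}
For $\epsilon\in(0,1)$, let $B=\{p_\mu<(1-\epsilon)p^c\}$. Then $\epsilon P^c(B)\le P^c(B)-P_\mu(B)\le\mu(\tau)$. Outside $B$ we have $Y\le(1-\epsilon)^{-\lambda}\ell_\nu^\lambda$, $P^c$-almost surely. Thus
\begin{equation}\label{eq:t2}
\hr_{P^c}(Y\wedge T)\le(1-\epsilon)^{-\lambda}\bar\Lambda+KT\big(\mu(\tau)/\epsilon\big)^{1/q}.
\end{equation}
Fix $\kappa\in(\bar\Lambda,1/\gamma)$ and recall that $q\lambda<1$. Choose $\epsilon$ small, then $T$ large, and then $x_0$ small. By \eqref{eq:t2}, the right-hand side of \eqref{eq:t1} is then at most $\kappa$ whenever $\mu(\tau)\le x_0$. These choices do not depend on $A$ or $\mu$.
\end{proof}

Fix $r_0\in(0,x_0/2]$ with $16K^3r_0^{1/q}\le1-\gamma$, and set
\[
C_0:=\max\Big\{r_0^{-\lambda},\ \frac{16K^3}{(1-\gamma)(1-\gamma\kappa)}\Big\}.
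\]

\begin{proposition}\label{prop:super}
Let $\phi$ and $e$ be as in Lemma~\ref{lem:local}. Let $D:\mathscr P(\Theta)\to[0,1]$ be any function such that $D\le e+\gamma\cR U$ for every bounded Borel $U\ge D$. Then, for all $\mu$ and $r\in(0,r_0]$,
\[
D(\mu)\le\frac{e(\mu)}{1-\gamma}+\frac{16K^3r^{1/q}}{(1-\gamma)^2}\|\phi\|_{q,\mu}+JC_0\,\mu(\tau>r)^\lambda .
\]
\end{proposition}

\begin{proof}
Write $n(\mu)=\|\phi\|_{q,\mu}$, $u(\mu)=\mu(\tau>r)$ and $w=\sum_jw_{\Theta_j\cap\{\tau>r\}}$. Then $u^{1/q}\le u^\lambda\le w\le Ju^\lambda$. Define
\[
U:=\frac{e}{1-\gamma}+c_rn+C_0w,\qquad c_r:=\frac{16K^3r^{1/q}}{(1-\gamma)^2}\le\frac1{1-\gamma}.
\]
We claim that
\begin{equation}\label{eq:super}
U\ge\min\{1,\ e+\gamma\cR U\}.
\end{equation}
If $u(\mu)>r_0$, then $U(\mu)\ge C_0r_0^\lambda\ge1$. Otherwise $\mu(\tau)\le r+u(\mu)\le x_0$. We apply Lemma~\ref{lem:local} to $e$ and $n$, and Lemma~\ref{lem:tail} to each term of $w$. At $\mu$, this gives
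\[
e+\gamma\cR U\le\frac e{1-\gamma}+\gamma c_rn+\gamma\kappa C_0w+\frac{16K^3}{1-\gamma}\big(r^{1/q}n+w\big)\le U,
\]
where the last step uses the definitions of $c_r$ and $C_0$. This proves \eqref{eq:super}.

Let $\epsilon=\sup_\mu(D(\mu)-U(\mu))^+\le1$. Since $U+\epsilon\ge D$, the hypothesis and \eqref{eq:super} give
\[
D\le\min\{1,\ e+\gamma\cR U+\gamma\epsilon\}\le U+\gamma\epsilon .
\]
Hence $\epsilon\le\gamma\epsilon$, so $\epsilon=0$ and $D\le U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i). Let $U\ge\cE$ be bounded and Borel. Then $|Z^\mu_{s,a}(\xi)-Z^c_{s,a}(\xi)|\le\gamma U(\mu^\xi)$. Assumption~\ref{ass:dom} and \eqref{eq:psi} give
\[
|\rho_{P_\theta}(Z^\mu_{s,a})-Q^c(s,a)|\le\psi(\theta)+\gamma\hr_{P_\theta}[U(\mu^\xi)].
\]
The left-hand side is at most $2M$, so the outer part of Assumption~\ref{ass:dom} yields $\cE(\mu)\le\hr_\mu(\psi)+\gamma\cR U(\mu)$. Apply Proposition~\ref{prop:super} with $D=\cE/(2M)$, $\phi=\psi/(2M)$ and $e(\mu)=\hr_\mu(\phi)$.

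Part (ii). For $|Z|\le M$, apply \eqref{eq:outlip}, \eqref{eq:coup} and \eqref{eq:tvmod} to $f(\theta)=\rho_{P_\theta}(Z)-\rho_{P^c}(Z)$. We obtain
\[
|\rho_{\mu'}\circ\rho_{P_\theta}(Z)-\rho_\mu\circ\rho_{P_\theta}(Z)|\le4MK^2\Big(\int\tau\,d|\mu'-\mu|\Big)^{1/q}.
\]
For each fixed belief, \eqref{eq:frozen} is the fixed point equation of a $\gamma$-contraction. Therefore
\begin{equation}\label{eq:H}
\sup_s|V^\circ(s,\mu')-V^\circ(s,\mu)|\le H(\mu',\mu):=\frac{4MK^2}{1-\gamma}\Big(\int\tau\,d|\mu'-\mu|\Big)^{1/q}.
\end{equation}
Let $D_1(\mu)$ be the left-hand side of \eqref{eq:second}, and let $U\ge D_1$ be bounded and Borel. The brackets in \eqref{eq:bell} and \eqref{eq:frozen} differ by at most $\gamma U(\mu^\xi)+H(\mu^\xi,\mu)$. By Assumption~\ref{ass:dom}, \eqref{eq:outlip}, \eqref{eq:comp} and Lemma~\ref{lem:bayes} with $f=\tau$,
\[
D_1(\mu)\le C_1\mu(\tau^2)^{1/q}+\gamma\cR U(\mu),\qquad C_1:=\frac{16MK^4}{1-\gamma}\ge2M .
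\]
Apply Proposition~\ref{prop:super} with $D=D_1/C_1$, $\phi=\tau^{2/q}$, $e(\mu)=\|\phi\|_{q,\mu}$ and $r=r_0$.
\end{proof}

\subsection{Sharpness of the exponent}

We now show that the threshold \eqref{eq:crit} cannot be raised. Let $h(x)$ denote $\rin(\one_A)$ for an event $A$ of probability $x$.

\begin{theorem}\label{thm:sharp}
Let $\rin$ and $\rout$ be coherent.
\begin{itemize}
\item[(i)] Suppose both are finite on $L^q$, and take them as their own majorants. Suppose that $P^c$ is atomless, or that $h(x)<1$ for all $x<1$. Let $\lambda\in(0,1/q)$ and $\theta_1\in\Theta$ satisfy
\begin{equation}\label{eq:supercrit}
\gamma\rho_{P^c}(\ell_{\theta_1}^\lambda)>1 .
\end{equation}
Then there are a control problem with one action and costs in $\{0,1\}$, and constants $\lambda_0\in(0,\lambda)$ and $c,\bar z>0$, such that the beliefs $\nu_z=(\delta_{\theta^c}+z\delta_{\theta_1})/(1+z)$ satisfy
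\begin{equation}\label{eq:lower}
\cE(\nu_z)=\sup_s|V^*(s,\nu_z)-V^c(s)|\ge cz^{\lambda_0},\qquad0<z<\bar z .
\end{equation}
In particular, for every $\lambda\in(\lambda^*,1/q)$ there is a control problem in which \eqref{eq:main}, \eqref{eq:second} and \eqref{eq:holder} fail, whatever the constants.
\item[(ii)] If there is no $q<\infty$ for which both risk measures extend to finite coherent risk measures on $L^q$, then there is a model in which \eqref{eq:holder} fails for every $\lambda>0$ and $C'$.
\end{itemize}
\end{theorem}

For a totally bounded family as in part (i), $\lambda^*$ is therefore the supremum of the exponents in $(0,1/q)$ that are valid for all control problems. The outer risk measure affects it only through $q$.

\begin{proof}
Part (i). Write $\ell=\ell_{\theta_1}$. We proceed in three steps.

\emph{Step 1: a cost that separates the two parameters.} By \eqref{eq:supercrit}, $P^c(\ell>1)>0$. Choose a Borel set $E\subset\{\ell>1\}$ with $x:=P^c(E)>0$ and $h(x)<1$. In the atomless case this is possible because $h(x)\le Kx^{1/q}$. Then $y:=P_{\theta_1}(E)>x$. Take independent events $A,B$ of probabilities $x$ and $b=(y-x)/(1-x)$, so that $\PP(A\cup B)=y$. Conditioning on $\one_A$ in \eqref{eq:dil} gives $h(y)\ge b+(1-b)h(x)$. Hence $\epsilon:=h(y)-h(x)>0$.

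\emph{Step 2: the control problem.} Let $\mathcal S=\{-1,0,1,\dots\}$. The state moves from $s$ to $\max\{s-1,-1\}$. The cost is $\one_E(\xi)$ in state $0$ and zero elsewhere. For $n\ge0$, put $G_n(\mu)=\gamma^{-n}(V^*(n,\mu)-V^c(n))$. Equation \eqref{eq:bell} gives $G_{n+1}=\cR G_n$. On beliefs supported by $\{\theta^c,\theta_1\}$, \eqref{eq:dil} gives $G_0(\mu)\ge\epsilon\mu(\{\theta_1\})$, and so every $G_n$ is nonnegative there.

By the dual representation of $\rho_{P^c}$, there is a probability measure $P'\ll P^c$ with $\E_{P'}\le\rho_{P^c}$ on $L^q(P^c)$ and $\gamma\E_{P'}[\ell^\lambda]>1$. The update of $\nu_z$ is $\nu_{z\ell(\xi)}$, $P^c$-almost surely. Using \eqref{eq:dil} for the outer measure and dropping the contribution of $\theta_1$, we get
\begin{equation}\label{eq:G}
G_0(\nu_z)\ge\frac{\epsilon z}{1+z},\qquad G_{n+1}(\nu_z)\ge\frac1{1+z}\E_{P'}\big[G_n(\nu_{z\ell})\big].
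\end{equation}

\emph{Step 3: change of measure.} Choose $\gamma_1\in(0,\gamma)$ and $T>1$ such that
\[
\varphi(v):=\gamma_1\E_{P'}\big[\ell^v\one_{\{1/T\le\ell\le T\}}\big]
\]
satisfies $\varphi(\lambda)>1$. This function is smooth and convex, and $\varphi(0)<1$. Hence $\varphi(\lambda_0)=1$ and $\varphi'(\lambda_0)>0$ for some $\lambda_0\in(0,\lambda)$. Define the probability measure
\[
d\tilde P=\gamma_1\ell^{\lambda_0}\one_{\{1/T\le\ell\le T\}}\,dP'.
\]
It satisfies $\E_{\tilde P}[\ln\ell]=\varphi'(\lambda_0)>0$. We also write $P'$ and $\tilde P$ for the laws of the corresponding i.i.d.\ sequences.

Choose $\bar z>0$ with $\zeta:=\gamma_1(1+\bar z)/\gamma<1$. For $0<z<\bar z$, let $z_n=z\ell(\xi_1)\cdots\ell(\xi_n)$ and $N=\inf\{n:z_n\ge\bar z\}$. Under $\tilde P$, almost surely, $N<\infty$ by the law of large numbers and $z_N\le T\bar z$. Thus
\[
\tilde P(N=n)\le\gamma_1^n(T\bar z/z)^{\lambda_0}P'(N=n).
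\]
Iterate \eqref{eq:G} and keep only the event $\{N=n\}$, on which $z_0,\dots,z_{n-1}<\bar z\le z_n$. This gives
\[
\cE(\nu_z)\ge\gamma^nG_n(\nu_z)\ge\frac{\epsilon\bar z}{1+\bar z}\Big(\frac\gamma{1+\bar z}\Big)^nP'(N=n)
\ge\frac{\epsilon\bar z}{1+\bar z}\Big(\frac z{T\bar z}\Big)^{\lambda_0}\zeta^{-n}\tilde P(N=n).
\]
Multiplying by $\zeta^n$ and summing over $n$ proves \eqref{eq:lower}.

If $\lambda\in(\lambda^*,1/q)$, Proposition~\ref{prop:adm}(ii) provides a $\theta_1$ satisfying \eqref{eq:supercrit}. At $\nu_z$, the right-hand sides of \eqref{eq:main}, \eqref{eq:second} and \eqref{eq:holder} are $O(z^\lambda)$. Also $\sup_s|V^\circ(s,\nu_z)-V^c(s)|=O(z^{1/q})$ by \eqref{eq:H}. All three bounds therefore contradict \eqref{eq:lower}.

Part (ii). Let $P_\theta=\mathrm{Bernoulli}(\theta)$, $\theta\in[0,1]$, with $\theta^c=0$. Consider the problem that pays $\xi$ once and then stops. The beliefs $\delta_x$ and $(1-x)\delta_0+x\delta_1$ both have $\mu(\tau)=x$. Their errors are $\rin(\one_A)$ and $\rout(\one_A)$ respectively, where $\PP(A)=x$. If \eqref{eq:holder} holds, then each of the two risk measures satisfies $\rho(\one_A)\le C'\PP(A)^\lambda$ for all $A$. Take $q>\max\{1,1/\lambda\}$ and a bounded $X$. Sublinearity, approximation by simple functions and Markov's inequality give
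\[
\rho(|X|)\le\int_0^\infty\rho(\one_{\{|X|>y\}})\,dy\le C'\int_0^\infty\min\{1,(\|X\|_q/y)^{q\lambda}\}\,dy=\frac{C'q\lambda}{q\lambda-1}\|X\|_q .
\]
Both risk measures then extend continuously to $L^q$, a contradiction.
\end{proof}

\subsection{Almost sure rates of convergence}

Let $\xi_1,\xi_2,\dots$ be i.i.d.\ with law $P^c$. Let $\mu_0$ be the prior and $\mu_t=\mu_{t-1}^{\xi_t}$. In place of \eqref{eq:rate}, we use conditions of Schwartz type.

\begin{assumption}\label{ass:sch}
(a) For every $\epsilon>0$, the set $\{\theta:\E_{P^c}[-\ln\ell_\theta]<\epsilon\}$ has positive $\mu_0$-measure. (b) For every $r>0$ there are $\delta>0$ and finitely many Borel sets $E_j\subset\Xi$ such that $\max_j(P_\theta(E_j)-P^c(E_j))\ge\delta$ whenever $\tau(\theta)>r$.
\end{assumption}

Part (b) holds for every totally bounded family: take a finite $r/2$-net $\{\theta_j\}$ in $\{\tau>r\}$ and $E_j=\{p_{\theta_j}>p^c\}$. It also holds for every family on a countable $\Xi$: take a finite $F$ with $P^c(F)\ge1-r/2$, and let the $E_j$ be the complements in $\Xi$ of the subsets of $F$. In both cases $\delta=r/2$. The next lemma is a version of \cite{Sch}, and we include its proof in the appendix.

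\begin{lemma}\label{lem:schwartz}
Under Assumption~\ref{ass:sch}, for every $r>0$ there is $c>0$ such that, almost surely, $\mu_t(\tau>r)\le e^{-ct}$ for all large $t$.
\end{lemma}

\begin{theorem}\label{thm:as}
Let Assumptions~\ref{ass:dom} and \ref{ass:sch} hold, and let $\eta>0$. There is $c>0$ such that, almost surely, the following bounds are valid for all large $t$.
\begin{itemize}
\item[(i)] $\cE(\mu_t)\le\hr_{\mu_t}(\psi)/(1-\gamma)+\eta\|\psi\|_{q,\mu_t}+e^{-ct}$.
\item[(ii)] Let $\Theta\subset\R^d$ and $\Delta_t=\int|\theta-\theta^c|^2\mu_t(d\theta)$. Suppose $\psi(\theta)\le L|\theta-\theta^c|^k$ whenever $\tau(\theta)\le r_1$, for some $r_1>0$ and $0<k\le2/q$. Let $K_k$ be any constant with $\hr^{\rm out}(|X|)\le K_k\|X\|_{2/k}$ for all bounded $X$. Then
\begin{equation}\label{eq:as}
\cE(\mu_t)\le\Big(\frac{K_k}{1-\gamma}+\eta\Big)L\,\Delta_t^{k/2}+e^{-ct}.
\end{equation}
\item[(iii)] If \eqref{eq:outlip} holds, then $\sup_s|V^*(s,\mu_t)-V^\circ(s,\mu_t)|\le C\mu_t(\tau^2)^{1/q}+e^{-ct}$.
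\end{itemize}
\end{theorem}

\begin{proof}
Fix an admissible $\lambda$, which exists by Proposition~\ref{prop:adm}(i). Choose $r\le r_0$ so that the coefficient of $\|\psi\|_{q,\mu}$ in \eqref{eq:main} is at most $\eta$. Parts (i) and (iii) follow from Theorem~\ref{thm:main} and Lemma~\ref{lem:schwartz}. For part (ii), we have
\[
\|\psi\|_{q,\mu_t}\le\|\psi\|_{2/k,\mu_t}\le L\Delta_t^{k/2}+2M\mu_t(\tau>r_1)^{k/2}
\]
and $\hr_{\mu_t}(\psi)\le K_k\|\psi\|_{2/k,\mu_t}$. Insert these in part (i), apply Lemma~\ref{lem:schwartz} with $r_1$, and decrease $c$.
\end{proof}

For the four outer risk measures of \cite[Theorem 3]{MCX}, Jensen's inequality, Example~\ref{ex:dom} and the bound $F^\leftarrow_{|X|}(u)\le(1-u)^{-k/2}\|X\|_{2/k}$ give the following constants.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
Outer risk measure & $K_k$\\
\hline
Expectation & $1$\\
$\VaR^\alpha$ & $\min\{\alpha,1-\alpha\}^{-k/2}$\\
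$\AVaR^\alpha$ & $\alpha^{-k/2}$\\
Robust spectral, with spectra $\sigma\in\mathfrak A$ & $\sup_{\sigma\in\mathfrak A}\int_0^1(1-u)^{-k/2}\sigma(u)\,du$\\
\hline
\end{tabular}
\end{center}
Up to $\eta$ and an exponentially small term, \eqref{eq:as} thus gives the bounds stated in \cite[Theorem 3(ii)]{MCX} for robust spectral measures and for $\VaR^\alpha$ with $\alpha\le1/2$. For AVaR and $\Delta_t\asymp t^{-1}$, it gives the order $t^{-k/2}$, compared with $t^{-k/4}$ in \cite[Theorem 3(iii)]{MCX}. A remark after that theorem anticipates the faster order through the inequality $\AVaR^\alpha\le\alpha^{-1}\E$.

Part (iii) identifies the leading behaviour of the error. If $q=1$ and $\sqrt t\,\mu_t(\tau^2)\to0$ in probability, then $\sqrt t\,\sup_s|V^*(s,\mu_t)-V^\circ(s,\mu_t)|\to0$ in probability. Any limit law at this scale for the frozen model therefore holds for the adaptive model as well.

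\section{Examples}

The first example applies our results where \eqref{eq:rate} fails. The other two concern the leading constant, the second-order term and the tail term.

\begin{example}[Poisson demand]\label{ex:poisson}
Let $P_\theta=\mathrm{Poisson}(\theta)$ with $\theta^c>0$ and a Gamma prior, as in \cite[Example 10]{MCX}. Almost surely, $tv_t\to\theta^c$ and $m_t$ differs from the sample mean by $O(1/t)$. The law of the iterated logarithm gives
\[
\limsup_{t\to\infty}\frac{t\Delta_t}{\ln\ln t}=2\theta^c\quad\text{a.s.}
\]
So the sequence in \eqref{eq:rate} is unbounded if $M_1\ge1$ and tends to zero if $M_1<1$. Condition \eqref{eq:rate} fails almost surely.

Assumption~\ref{ass:sch} holds, and $\tau(\theta)\le|\theta-\theta^c|$. For $\rin=\AVaR^\beta$ and $\rout=\AVaR^\alpha$ we may take $q=k=1$ and $L=2M/\beta$. For every control problem with bounded costs, Theorem~\ref{thm:as} gives, almost surely,
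\[
\limsup_{t\to\infty}\sqrt{\frac t{\ln\ln t}}\,\cE(\mu_t)\le\frac{2M}{\beta(1-\gamma)}\sqrt{\frac{2\theta^c}\alpha},\qquad
\sup_s|V^*(s,\mu_t)-V^\circ(s,\mu_t)|=O\Big(\frac{\ln\ln t}t\Big).
\]
\end{example}

\begin{example}[The leading and second-order terms]
Let $P_\theta=\mathrm{Bernoulli}(\theta)$ with $\theta^c\in(0,1)$ and a uniform prior, and let both risk measures be the expectation. With one state, one action and cost $\xi$, Lemma~\ref{lem:bayes} gives $V^*(\mu_t)=m_t/(1-\gamma)$. Here $L=k=K_k=1$. Since $v_t=O(1/t)$, the law of the iterated logarithm yields
\[
\limsup_{t\to\infty}\frac{\cE(\mu_t)}{\Delta_t^{1/2}}=\frac1{1-\gamma}\quad\text{a.s.}
\]
Thus the constant in \eqref{eq:as} is attained. In particular, the factor $1/(1-\gamma)$, which does not appear in \cite[Theorem 3(i)]{MCX}, cannot be omitted.

Consider instead the problem that records $\xi_1$, pays $\xi_1\xi_2$ at the second stage and stops. At its initial state, $V^*-V^\circ=\gamma\operatorname{Var}_\mu(\theta)$. This equals $\gamma\mu(\tau^2)$ when $\mu$ has mean $\theta^c$. So the first term of \eqref{eq:second} has the correct order for $q=1$.
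\end{example}

\begin{example}[The tail term]\label{ex:flip}
Take $\gamma=0.8$ and $\rin=\AVaR^{0.4}$, the values used in the inventory experiment of \cite{MCX}, and let $\rout=\E$. For $\theta\in[0,1]$, let $p_\theta$ equal $1+1.5\theta$ on $[0,0.4]$ and $1-\theta$ on $(0.4,1]$. Let $\theta^c=0$. Then $\tau(\theta)=0.6\theta$, so \eqref{eq:tvmod} gives the H\"older condition of \cite{MCX} with $k=1$. Moreover,
\[
\rho_{P^c}(\ell_\theta^\lambda)=(1+1.5\theta)^\lambda,\qquad\lambda^*=\frac{\ln0.8}{\ln0.4}\approx0.24 .
\]
This shows that the AVaR threshold in Proposition~\ref{prop:adm}(i) can be attained.

Now put a uniform prior on $\{0,2/3\}$. The posterior odds $z_t$ of $\theta_1=2/3$ stay positive and tend to zero exponentially fast almost surely, and $\Delta_t\le z_t$. Since $0.8\cdot2^{1/3}>1$, Theorem~\ref{thm:sharp}(i) provides a control problem in which $\cE(\mu_t)\ge c\Delta_t^{1/3}$ for all large $t$. Hence $\cE(\mu_t)/\Delta_t^{k/2}\to\infty$ almost surely. All hypotheses of Theorem~\ref{thm:as}(ii) hold, so the exponential term in \eqref{eq:as} cannot be removed.
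\end{example}

\section{Concluding remarks}

We have characterized the risk measures for which the BCR-SOC/MDP value always converges as the belief concentrates, and we have bounded the error at every belief. The bound separates the error of the frozen model from the effect of future updates. For distant parameters, this effect is governed by the critical exponent $\lambda^*$.

Some questions remain. First, we have not settled the endpoint $\lambda=\lambda^*$, nor the exact exponent for families that are not totally bounded. Second, Theorem~\ref{thm:as}(ii) requires $kq\le2$. For larger $k$, part (i) still applies but involves higher posterior moments. Finally, the discount factor is fixed and the costs are bounded throughout. Unbounded costs would call for a weighted form of Proposition~\ref{prop:super}.

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:schwartz}]
Take $\delta$ and $E_j$ from Assumption~\ref{ass:sch}(b), and put $L_t(\theta)=\prod_{i\le t}\ell_\theta(\xi_i)$. Let $\Omega_t$ be the event that, for every $j$, the frequency of $E_j$ among $\xi_1,\dots,\xi_t$ is at most $P^c(E_j)+\delta/2$. Almost surely, $\Omega_t$ occurs for all large $t$. If $\tau(\theta)>r$, Hoeffding's inequality gives
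\[
\E[L_t(\theta)\one_{\Omega_t}]\le P_\theta^{\otimes t}(\Omega_t)\le e^{-t\delta^2/2}.
\]
By Markov's inequality and the Borel--Cantelli lemma, almost surely $\int_{\{\tau>r\}}L_t\,d\mu_0\le e^{-t\delta^2/4}$ for all large $t$.

If $\E_{P^c}[-\ln\ell_\theta]<\delta^2/8$, the strong law of large numbers gives $e^{t\delta^2/8}L_t(\theta)\to\infty$ almost surely. Such $\theta$ have positive prior mass. Fubini's theorem and Fatou's lemma then give $e^{t\delta^2/8}\int L_t\,d\mu_0\to\infty$ almost surely. Dividing the two estimates shows that $\mu_t(\tau>r)\le e^{-t\delta^2/8}$ for all large $t$.
\end{proof}

\end{document}
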